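\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}

\def\E{{\mathbb E}\,}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\FF{{\mathcal F}}
\def\MM{{\mathcal M}}
\def\PP{{\mathcal P}}
\def\eps{\varepsilon}
\def\one{{\bf 1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newenvironment{proof}[1][]{\noindent{\bf Proof#1:} }{\hspace*{\fill}$\square$\medskip\par}

\title{On the expected maximum: from random assignments\\ to general sparse index sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find an asymptotically exact entropy formula for the expected maximum of a Gaussian process indexed by an arbitrary finite subset of $\R^N$, provided that the expected maximum of the corresponding Bernoulli process is of smaller order. In this range the formula is a majorizing measure theorem with constant $1+o(1)$. For processes indexed by families of $k$-element sets, with expected maximum much larger than $k$, the formula extends to integrable unbounded weights whose quantile function is asymptotically concave on the logarithmic scale. For any unbounded slowly varying quantile function, a first moment bound is asymptotically exact in the same setting.
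\end{abstract}

\section{Introduction}

Let $X,X_1,\dots,X_N$ be i.i.d.\ random variables with distribution $\PP$ and tail quantile function
$g(p)=\inf\{r:\P(X\ge r)\le p\}$. For a finite set $T\subset\R^N$ put
\[
   \MM(T)=\max_{t\in T}\ \sum_{i=1}^N t_iX_i .
\]
A family $\FF$ of subsets of $\{1,\dots,N\}$ is identified with the set of their indicator vectors, so that $\MM(\FF)$ is the largest total weight of a member of $\FF$. Our problem is to find $\E\MM(T)$ up to a factor $1+o(1)$.

The \textit{random assignment process} corresponds to the family of the $n!$ permutation matrices. For Gaussian weights, Mordant and Segers \cite{MS} proved that its expected maximum is equivalent to $n\sqrt{2\log n}$. Lifshits and Tadevosian \cite{LT} obtained the equivalent $n\,g(1/n)$ for every integrable distribution such that $g$ is unbounded and slowly varying at zero. Cheng et al.\ \cite{CLTX} treated, for a class of symmetric weights, also spanning trees, Hamilton cycles, paths, and copies of a fixed balanced graph. The lower bounds in these works depend on the particular family. An answer for all families of $k$-element sets was found by Barvinok and Samorodnitsky \cite{BS} for logistic weights: $\E\MM(\FF)\sim\log|\FF|$ when $k^{-1}\log|\FF|\to\infty$. For Gaussian weights the cardinality does not determine the answer.

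General index sets are well understood if one accepts the loss of a constant factor. For Gaussian weights this is the majorizing measure theorem of Fernique and Talagrand, see \cite{Tbook}. Liu \cite{Liu} gave a version of it in terms of the mutual information of self-couplings, which we also use below. Bernoulli weights were handled by Bednorz and Lata\l a \cite{BL}, and positive selector processes by Park and Pham \cite{PP}. Exact constants, on the other hand, are known mostly under structural assumptions, such as those of the generalized random energy models \cite{BoK,BK}, or when the union bound is attained \cite[Chapter 8]{Ch}.

\medskip
The aim of this paper is to show that one feature of the assignment process suffices for an exact answer: its maximum is much larger than it would be with bounded weights.

Write $I$ for mutual information, $H$ for entropy, and $\|\cdot\|$ for the Euclidean norm. For a probability measure $\mu$ on $T$ and $\tau>0$ define
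\begin{equation}\label{K}
   K_\mu(\tau)=\min\Big\{ I(t;t')+\frac{\tau}{2}\,\E\|t-t'\|^2\Big\},
\end{equation}
the minimum being taken over pairs of random points $t,t'$, each with distribution $\mu$. Put $K_\mu(\infty)=\lim_{\tau\to\infty}K_\mu(\tau)$ and
\[
   \Lambda(\mu)=\int_0^\infty K_\mu(s^2/2)\,\frac{ds}{s^2},
   \qquad \Lambda(T)=\sup_\mu\Lambda(\mu).
\]
Let $w(T)$ denote $\E\MM(T)$ for standard Gaussian weights, and let $b(T)$ denote $\E\MM(T)$ for symmetric $\pm1$ weights. The following theorem is our main result.

\begin{thm}\label{t:gauss}
There is a numerical constant $C$ such that, for all $N$ and all finite $T\subset\R^N$,
\begin{equation}\label{main}
   |w(T)-\Lambda(T)|\le C\,w(T)^{6/7}\,b(T)^{1/7}.
\end{equation}
In particular, $w(T)=(1+o(1))\,\Lambda(T)$ whenever $b(T)=o(w(T))$.

If the isometries of $T$ act transitively on $T$, then \eqref{main} also holds with $\Lambda(T)$ replaced by
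\begin{equation}\label{hom}
   \int_0^\infty -\log\Big(\frac1{|T|}\sum_{t\in T}e^{-s^2\|t-t_0\|^2/4}\Big)\frac{ds}{s^2},
   \qquad t_0\in T.
\end{equation}
\end{thm}

Note that $b(T)\le\max_{t\in T}\|t\|_1$. For assignments this gives $b(T)\le n$, which is negligible compared with $n\sqrt{2\log n}$. Some assumption of this kind is needed: for $T=\{-1,1\}^N$ we have $w(T)\approx0.80N$, while \eqref{hom} is approximately $1.07N$.

The proof also shows that, when $b(T)=o(w(T))$, the constant in Talagrand's subgaussian comparison theorem for random vectors is $1+o(1)$. Namely, if
\begin{equation}\label{subg}
   \E e^{\ip uY}\le e^{\|u\|^2/2},\qquad u\in\R^N,
\end{equation}
then
\begin{equation}\label{compar}
   \E\max_{t\in T}\ip tY\le w(T)+C\,w(T)^{6/7}\,b(T)^{1/7}.
\end{equation}

For families of sets, the function $K_\mu$ gives the answer for many distributions at once. A continuous increasing concave function $h$ on $[0,\infty)$ with $h(0)=0$ can be written as
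\begin{equation}\label{rho}
   h(x)=\int_{(0,\infty]}\min(x,\tau)\,\rho(d\tau),\qquad\text{where } \rho((x,\infty])=h'(x+).
\end{equation}
Put $\Lambda_h(\mu)=\int K_\mu\,d\rho$ and $\Lambda_h(\FF)=\sup_\mu\Lambda_h(\mu)$. The choice $h(x)=\sqrt{2x}$ gives back $\Lambda$.

\begin{thm}\label{t:sets}
Assume that

1) $\E|X|<\infty$;

2) $g(e^{-x})\sim h(x)\to\infty$ as $x\to\infty$, with $h$ as in \eqref{rho}.

\noindent
Then for every $\eps>0$ there is $C=C(\eps,\PP,h)$ such that every family $\FF$ of $k$-element sets satisfies
\begin{equation}\label{sets}
   |\E\MM(\FF)-\Lambda_h(\FF)|\le\eps\,\Lambda_h(\FF)+Ck.
\end{equation}
In particular, $\E\MM(\FF)\sim\Lambda_h(\FF)$ whenever $\E\MM(\FF)/k\to\infty$. If $\FF$ is an orbit of a group of permutations of $\{1,\dots,N\}$, one may replace $\Lambda_h(\FF)$ by $\Lambda_h(\mu)$ with $\mu$ uniform.
\end{thm}

All five distributions tabulated in \cite{LT} satisfy these assumptions. To cover the whole class considered there, we use a less explicit quantity. Call a nonnegative random vector $Y$ \textit{admissible} if
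\[
   \P(Y_i>y_i \text{ for all } i\in A)\le\prod_{i\in A}\P(X>y_i)
\]
for all sets $A$ and all $y_i\ge0$. Let $\Phi(\FF)$ be the supremum of $\E\max_{S\in\FF}\sum_{i\in S}Y_i$ over admissible $Y$. This is the best upper bound that follows from these probability estimates alone, and we call it the \textit{first moment bound}.

\begin{thm}\label{t:slow}
Assume that $\E|X|<\infty$ and that $g$ is unbounded and slowly varying at zero. Then for every $\eps>0$ there is $C=C(\eps,\PP)$ such that every family $\FF$ of $k$-element sets satisfies
\[
   \E\MM(\FF)\le\Phi(\FF)\le(1+\eps)\,\E\MM(\FF)+Ck .
\]
\end{thm}

Theorem \ref{t:slow} is close in spirit to the results on spread measures and selector processes in \cite{FKNP,PP,Pham}, and its proof uses a second moment computation of Mossel et al.\ \cite{MNSZ}. In Lemma \ref{l:noise} and Proposition \ref{p:setlow} we add noise to a random point and resample the point from its conditional law. This device comes from the information-theoretic proofs of the spread lemma \cite{Tao,MNSZ}. Lemma \ref{l:noise} may be viewed as a general form of the all-or-nothing phenomenon in sparse estimation \cite{NZ}.

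\medskip
Section \ref{s:gauss} contains the proof of Theorem \ref{t:gauss}. Theorems \ref{t:sets} and \ref{t:slow} are proved in Sections \ref{s:sets} and \ref{s:slow}. In Section \ref{s:ex} we evaluate the formula for several families, including Latin squares and the copies of an arbitrary graph.

\section{Expected maximum in the Gaussian case}\label{s:gauss}

In this section $C$ denotes numerical constants, $0<\eps\le1/2$, and $|T|>1$. We write $D(\cdot\,\|\,\cdot)$ for relative entropy, $\gamma$ for the standard Gaussian measure on $\R^N$, and
\[
   \nu(u)=\E\sum_{i}\min(1,u_i^2)
\]
for a random vector $u$. Besides the chain rule and the data processing inequality, we use the Donsker--Varadhan inequality
\begin{equation}\label{DV}
   \E f(U,V)\le I(U;V)+\E\log\int e^{f(u,V)}\,\P(U\in du).
\end{equation}
Applied to multiples of a linear function, it shows that
\begin{equation}\label{DVg}
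   \E\ip{v(V)}{B}\le\big(2\,I(B;V)\ \E\|v(V)\|^2\big)^{1/2}\qquad\text{if } B\sim\gamma .
\end{equation}
We also need Talagrand's transportation inequality \cite{T2}: a probability measure $P$ on $\R^N$ can be coupled with $\gamma$ so that the mean squared distance is at most $2D(P\|\gamma)$.

\subsection{Decomposition of the index set}

\begin{lem}\label{l:dec}
There are maps $x,y,z_s:T\to\R^N$, $s>0$, with $t=x(t)+y(t)$, such that:

(a) $\|x(t)\|_1\le Cb(T)$ for all $t\in T$;

(b) $\E\max_t\ip{y(t)}{Y}\le Cb(T)$ for every $Y$ satisfying \eqref{subg};

(c) for every random point $t\in T$, the function
\[
   \eta(s)=H(z_s(t))+s^2\,\E\|y(t)-z_s(t)\|^2
\]
satisfies $\int_0^\infty\eta(s)s^{-2}ds\le Cb(T)$.
\end{lem}

\begin{proof}
By the Bednorz--Lata\l a theorem \cite{BL}, $T\subset T'+T''$, where $\sup_{x\in T'}\|x\|_1\le Cb(T)$ and $w(T'')\le Cb(T)$. This defines $x$ and $y$ and gives (a). By the majorizing measure theorem \cite[Chapter 2]{Tbook}, there are sets $T_n\subset T''$ with $|T_0|=1$ and $|T_n|\le2^{2^n}$ such that the distances $d_n(t)$ from $y(t)$ to $T_n$ satisfy
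\[
   \sum_{n\ge0}2^{n/2}d_n(t)\le\Gamma:=Cb(T),\qquad t\in T.
\]
The generic chaining bound from the same chapter gives (b).

For $s\le1/\Gamma$ let $z_s$ be the only point of $T_0$. Then $\eta(s)\le s^2\Gamma^2$. For $s>1/\Gamma$ let $n=n(t)$ be the first index with $s\,d_n(t)\le2^{n/2}$, and let $z_s(t)$ be a point of $T_n$ nearest to $y(t)$. The weights $2^{-n-1-2^n}$, given to the points of the sets $T_n$, have sum at most one. Hence $H(z_s(t))\le2\,\E2^{n(t)}$ and
\[
   \eta(s)\le3\,\E2^{n(t)}\le3+3\sum_{m\ge0}2^m\,\P\big(s\,d_m(t)>2^{m/2}\big).
\]
Integration gives $\int_0^\infty\eta(s)s^{-2}ds\le7\Gamma$.
\end{proof}

\subsection{Lower bound}

For a random vector $u$ with finitely many values, define
\[
   R_u(s)=\min_Z\Big\{I(u;Z)+\frac{s^2}2\,\E\|u-\E(u|Z)\|^2\Big\},
\]
where $Z$ is any random variable defined jointly with $u$. The expression in braces is the mean of a continuous function of the conditional law of $u$ given $Z$. By Carath\'eodory's theorem, the minimum is therefore attained by some $Z$ with finitely many values.

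We first show that, for a sparse vector, $R_u(1)$ is not much larger than the information carried by an observation of $u$ in Gaussian noise.

\begin{lem}\label{l:noise}
Let $B\sim\gamma$ be independent of $u$. Put $I=I(u;u+B)$ and $\nu=\nu(u)$. Then
\[
   R_u(1)\le I+3\sqrt{I\nu}+3\nu .
\]
\end{lem}

\begin{proof}
Let $Y=u+B$, and let $u'$ be a conditionally independent copy of $u$ given $Y$. Then $B'=Y-u'$ is standard Gaussian and independent of $u'$, and $B-B'=u'-u$. By the chain rule,
\[
   I=I(u';u,Y)=I_1+I_2,\qquad I_1=I(u';u),\quad I_2=I(u';B\,|\,u)=I(u,u';B).
\]
Put $v_i=(u_i'-u_i)\one\{|u_i'|>1\}$ and $\beta^2=\E\|v\|^2$. Since $\E\sum_i(B_i')^2\one\{|u_i'|>1\}\le\nu$, we have
\[
   \E\ip vB=\beta^2+\E\ip v{B'}\ge\beta^2-\beta\sqrt\nu .
\]
Comparison with \eqref{DVg} gives $\beta\le\sqrt{2I_2}+\sqrt\nu$.

Now put $Z_i=u_i\one\{|u_i|>1,\,|u_i'|>1\}$. Given $u$, the vector $Z$ is determined by a subset of $\{i:|u_i|>1\}$. Thus $I(u';Z)\le I_1+\nu$. Moreover, $|u_i'-Z_i-v_i|\le\min(1,|u_i'|)$ for each $i$, whence
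\[
   \E\|u'-Z\|^2\le(\beta+\sqrt\nu)^2\le\big(\sqrt{2I_2}+2\sqrt\nu\big)^2 .
\]
It follows that $R_u(1)=R_{u'}(1)\le I_1+I_2+2\sqrt{2I_2\nu}+3\nu$.
\end{proof}

The next proposition is the main step. We split a random vector into martingale increments, each of which can be hidden in Gaussian noise at its own amplitude. We then hide the increments one after another in the same Gaussian vector.

\begin{prop}\label{p:couple}
Let $x$ be a random vector with finitely many values. The supremum of $\E\ip xG$ over all couplings of $x$ with $G\sim\gamma$ is at least
\[
   (1-2\eps)\int_0^\infty R_x(s)\,\frac{ds}{s^2}-C\eps^{-6}\,\E\|x\|_1 .
\]
\end{prop}

\begin{proof}
\textit{Step 1: the martingale.}
Let $\Delta$ be the diameter of the range of $x$; we may assume $\Delta>0$. Fix an integer $J$ and put $s_j=(1+\eps)^j/\Delta$ and $m_{J+1}=x$. For $j=J,\dots,0$, let $Z_j$ be a finitely valued minimizer for $R_{m_{j+1}}(s_j)$, generated from $m_{j+1}$ with fresh randomness, and put $m_j=\E(m_{j+1}|Z_j)$. By data processing, $m_j$ is itself a minimizer.

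The sequence $m_0,\dots,m_{J+1}$ is a Markov chain, and hence a martingale. Pinsker's inequality gives $I(m_1;m_0)\ge2\Delta^{-2}\,\E\|m_0-\E x\|^2$. Comparing $m_0$ with a constant $Z$, we see that $m_0$ is constant. For $0\le j\le J$ write
\[
   u_j=m_{j+1}-m_j,\qquad a_j=\E\|u_j\|^2,\qquad \nu_j=\nu(s_ju_j),
\]
and put
\[
   V=\sum_js_ja_j,\qquad Q=\sum_j\nu_j/s_j .
\]

Let $r_j=I(m_{j+1};m_j)$, so that $r_0=0$. Compare the minimizer $m_j$ with the competitor $m_{j-1}$. Since $I(m_{j+1};m_{j-1})\le r_{j-1}$, we get $r_j\le r_{j-1}+s_j^2a_{j-1}/2$. For $s_j\le s\le s_{j+1}$, and also for $s<s_0$ with $j=0$, the choice $Z=m_j$ now yields
\[
   R_x(s)\le r_j+\frac{s^2}2\sum_{l\ge j}a_l\le\frac12\sum_l a_l\min(s,s_{l+1})^2 .
\]
As $\frac12\int_0^\infty\min(s,c)^2s^{-2}ds=c$, we obtain
\begin{equation}\label{RV}
   \int_0^{s_{J+1}}R_x(s)\,\frac{ds}{s^2}\le(1+\eps)V .
\end{equation}

\textit{Step 2: the increments are sparse.}
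Let $\varphi(p)=p^2/2$ for $|p|\le1$ and $\varphi(p)=|p|-1/2$ otherwise. For real $p,q$ we claim that
\begin{equation}\label{huber}
   \frac{\eps}{32}\min\big(1,(q-p)^2\big)\le
   \Big[\frac{\varphi((1+\eps)q)}{1+\eps}-\varphi(q)\Big]
   +\big[\varphi(q)-\varphi(p)-\varphi'(p)(q-p)\big].
\end{equation}
Both brackets are nonnegative. The first equals $\int_1^{1+\eps}\min(1,c^2q^2)\,\frac{dc}{2c^2}$, which is at least $\eps/32$ if $|q|>1/2$. The second equals $\int_p^q(q-c)\varphi''(c)\,dc$, which is at least $\frac18\min(1,(q-p)^2)$ if $|q|\le1/2$. This proves \eqref{huber}.

Apply it to the coordinates of $s_jm_j$ and $s_jm_{j+1}$, divide by $s_j$, and take expectations. The linear term vanishes and the sum over $j$ telescopes. Since $0\le\varphi(sp)/s\le|p|$,
\begin{equation}\label{Q}
   Q\le32\,\eps^{-1}\,\E\|x\|_1 .
\end{equation}

\textit{Step 3: each increment is hidden by the noise.}
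Condition on a value of $m_j$. For the conditional law of $u_j$, the minimum defining $R(s_j)$ is attained by a constant. Indeed, if some $Z'$ did better, then by the chain rule the pair $(m_j,Z')$ would do better than $m_j$ in $R_{m_{j+1}}(s_j)$. So this minimum equals $\frac12s_j^2\,\E(\|u_j\|^2|m_j)$.

Let $P_j$ be the conditional law of $s_ju_j+B$ given $m_j$, where $B\sim\gamma$ is independent of the chain. Then
\[
   \kappa_j:=\E D(P_j\|\gamma)=\tfrac12s_j^2a_j-I(u_j;s_ju_j+B\,|\,m_j).
\]
In particular, the last mutual information is at most $s_j^2a_j/2$. We apply Lemma \ref{l:noise} conditionally to $s_ju_j$ and average, using the Cauchy--Schwarz inequality. This gives $\kappa_j\le3s_j\sqrt{a_j\nu_j}+3\nu_j$, and therefore
\begin{equation}\label{kappa}
   \sum_j\kappa_j/s_j\le3\sqrt{VQ}+3Q .
\end{equation}

\textit{Step 4: the coupling.}
We construct standard Gaussian vectors $G_{J+1},\dots,G_0$ such that $G_j$ is independent of $(m_0,\dots,m_j)$. Take $G_{J+1}$ independent of the whole chain. Having $G_{j+1}$, put $Y_j=G_{j+1}+s_ju_j$. The conditional law of $Y_j$ given $(m_0,\dots,m_j)$ is $P_j$. By the transportation inequality we can generate, from $(Y_j,m_j)$ and fresh randomness, a vector $G_j$ whose conditional law given $(m_0,\dots,m_j)$ is $\gamma$ and for which $\E\|G_j-Y_j\|^2\le2\kappa_j$.

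Let $D_j=\E\|x-m_j\|^2=\sum_{l\ge j}a_l$. Each of $G_j$ and $G_{j+1}$ is independent of $m_j$, so
\begin{eqnarray*}
   \E\ip x{G_j-G_{j+1}}&=&\E\ip{x-m_j}{s_ju_j}+\E\ip{x-m_j}{G_j-Y_j}\\
   &\ge& s_ja_j-\sqrt{2\kappa_jD_j}.
\end{eqnarray*}
Note that $\sum_js_jD_j\le2V/\eps$. Summing over $j$ and using \eqref{kappa} with the inequalities of Cauchy--Schwarz and Young, we get
\[
   \E\ip x{G_0}\ge V-\Big(\frac{12V}{\eps}\big(\sqrt{VQ}+Q\big)\Big)^{1/2}
   \ge(1-\eps)V-C\eps^{-5}Q .
\]
It remains to insert \eqref{RV} and \eqref{Q} and to let $J\to\infty$.
\end{proof}

\begin{prop}\label{p:low}
For every probability measure $\mu$ on $T$,
\[
   w(T)\ge(1-3\eps)\Lambda(\mu)-C\eps^{-6}\,b(T).
\]
\end{prop}

\begin{proof}
Let $t\sim\mu$, and let $x=x(t)$, $y=y(t)$, $z=z_s(t)$ be as in Lemma \ref{l:dec}. Generate from $x$ a minimizer $Z$ for $R_x((1+\eps)s)$. Let $t'$ be a conditionally independent copy of $t$ given $(Z,z)$. Then $I(t;t')\le I(x;Z)+H(z)$, and
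\begin{eqnarray*}
   \tfrac12\,\E\|t-t'\|^2&\le&\E\|t-\E(x|Z)-z\|^2\\
   &\le&(1+\eps)\,\E\|x-\E(x|Z)\|^2+2\eps^{-1}\,\E\|y-z\|^2 .
\end{eqnarray*}
Hence $K_\mu(s^2/2)\le R_x((1+\eps)s)+\eta(s)/\eps$. By part (c) of the lemma,
\[
   \Lambda(\mu)\le(1+\eps)\int_0^\infty R_x(s)\,\frac{ds}{s^2}+C\eps^{-1}b(T).
\]
Any coupling of $x$ with $G\sim\gamma$ extends to a coupling of $t$ with $G$. By part (b), applied to $-G$, we then have $w(T)\ge\E\ip tG\ge\E\ip xG-Cb(T)$. Proposition \ref{p:couple} and part (a) finish the proof.
\end{proof}

\subsection{Upper bound}

\begin{prop}\label{p:up}
Let $Y$ satisfy \eqref{subg}, and let $t\sim\mu$ be a random point of $T$ defined jointly with $Y$. Then
\[
   \E\ip tY\le(1+C\eps)\Lambda(\mu)+C\eps^{-3}\,b(T).
\]
\end{prop}

\begin{proof}
By Lemma \ref{l:dec}(b) and the identity $|pq|=\frac12\int_0^\infty\min(p^2,s^2q^2)s^{-2}ds$,
\begin{equation}\label{layer}
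   \E\ip tY\le\int_0^\infty F(s)\,\frac{ds}{s^2}+Cb(T),\qquad
   F(s)=\frac12\,\E\sum_i\min\big(Y_i^2,\,s^2x_i(t)^2\big).
\end{equation}
Fix $s$ and take an optimal pair $(t,t')$ for $K_\mu(s^2/2)$, with $t'$ conditionally independent of $Y$ given $t$. The functional in \eqref{K} is convex in the joint law, so we may assume that the pair is exchangeable. Put
\[
   v=s\,x(t),\qquad v'=s\,x(t'),\qquad \delta=s\big(z_s(t)-z_s(t')\big),\qquad r=v-v'+\delta .
\]
Since $r/s=(t-t')-(y-z_s)(t)+(y-z_s)(t')$,
\begin{equation}\label{r}
   \E\|r\|^2\le(1+\eps)s^2\,\E\|t-t'\|^2+8\eta(s)/\eps .
\end{equation}

Consider the random set
\[
   A=\{i:\ |v_i'|>1\ \text{ or }\ |\delta_i|>2+1/\eps\}.
\]
It is a function of $t'$ and $z_s(t)$, so $I(Y;A)\le I(t;t')+\eta(s)$. If $i\in A$ and $|v_i|,|v_i'|\le1$, then $|r_i|>1/\eps$. Thus $\E|A|\le2\nu(v)+\eps^2\E\|r\|^2$.

For a fixed set $A_0$, integrating \eqref{subg} over a Gaussian vector $u$ gives
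$\E\exp\big(\frac{1-\eps}2\sum_{i\in A_0}Y_i^2\big)\le\eps^{-|A_0|/2}$. By \eqref{DV},
\begin{equation}\label{inA}
   \frac{1-\eps}2\,\E\sum_{i\in A}Y_i^2\le I(t;t')+\eta(s)
   +\Big(\nu(v)+\frac{\eps^2}2\,\E\|r\|^2\Big)\log\frac1\eps .
\end{equation}

For $i\notin A$ we have $|v_i'|\le1$ and $|v_i|\le|r_i|+4/\eps$. Consequently,
\[
   v_i^2\le(1+\eps)\,r_i^2\,\one\{|v_i|>1\ge|v_i'|\}+32\eps^{-3}\min(1,v_i^2).
\]
Exchanging $t$ and $t'$ preserves $r_i^2$ and turns the event in the indicator into a disjoint one. Therefore
\begin{equation}\label{outA}
   \frac12\,\E\sum_{i\notin A}v_i^2\le\frac{1+\eps}4\,\E\|r\|^2+16\eps^{-3}\nu(v).
\end{equation}
Combining \eqref{r}, \eqref{inA} and \eqref{outA}, we find
\[
   F(s)\le(1+C\eps)K_\mu(s^2/2)+C\eps^{-3}\big(\nu(s\,x(t))+\eta(s)\big).
\]
Finally, $\int_0^\infty\nu(s\,x(t))s^{-2}ds=2\,\E\|x(t)\|_1$. The claim follows from \eqref{layer} and Lemma \ref{l:dec}.
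\end{proof}

\begin{proof}[ of Theorem \ref{t:gauss}]
By Jensen's inequality, $b(T)\le\sqrt{\pi/2}\,w(T)$. Hence we may take $\eps=\frac1{10}(b(T)/w(T))^{1/7}$ in Propositions \ref{p:low} and \ref{p:up}. In the latter, let $t$ be a point where $\ip tY$ is maximal. This gives both \eqref{main} and \eqref{compar}.

Suppose that the isometries act transitively. They preserve the joint law of the increments of the Gaussian process, so its almost surely unique maximizer is uniform on $T$. Thus both propositions apply with $\mu$ uniform. For any $\mu$, inequality \eqref{DV} gives
\begin{equation}\label{gibbs}
   K_\mu(\tau)\ge-\int\log\Big(\int e^{-\tau\|t-t'\|^2/2}\mu(dt')\Big)\mu(dt).
\end{equation}
In the transitive case, the joint law proportional to $e^{-\tau\|t-t'\|^2/2}$ has uniform marginals and attains equality. So $\Lambda(\mu)$ equals \eqref{hom}.
\end{proof}

\section{Expected maximum over a family of sets}\label{s:sets}

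Let $\FF$ consist of $k$-element sets. Here and in the next section we may replace the weights $X_i$ by their positive parts $X_i^+$ at the cost of $O(k)$. Indeed, choose a maximizer for $(X_i^+)$ as a function of these variables. Conditionally on them, each negative part $X_i^-$ has expectation bounded by a constant depending only on $\PP$.

Let $\xi_1,\dots,\xi_N$ be independent standard exponential variables. We realize the weights as $X_i=g(e^{-\xi_i})$. By \eqref{rho}, it suffices to study the weights $\min(\xi_i,\tau)$, provided that one random set serves for all $\tau$. For random sets, \eqref{K} reads
\[
   K_\mu(\tau)=\min\{I(S;S')+\tau\,\E|S\setminus S'|\}\le\tau k .
\]

\subsection{Lower bound}

\begin{prop}\label{p:setlow}
Let $\mu$ be a probability measure on $\FF$ and $0<\eps<1$. There is a coupling of $S\sim\mu$ with $(\xi_i)$ such that, for all $\tau\in(0,\infty]$,
\[
   \E\sum_{i\in S}\min(\xi_i,\tau)\ge(1-\eps)K_\mu(\tau)-C(\eps)\,k\min(1,\tau).
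\]
\end{prop}

\begin{proof}
Put $q=\frac12e^{-1/\eps}$ and $L=\log(1/q)$. Draw $S\sim\mu$ and let $U_0=\{1,\dots,N\}$. In round $j$ we obtain $U_j$ from $U_{j-1}$ as follows: the elements of $S$ survive, and each other element survives independently with probability $q$. Almost surely $S=\bigcap_jU_j$.

Fix $J$, and let $S'$ be a conditionally independent copy of $S$ given $U_J$. Then $S'\subset U_J$. Given $S$, the probability that $U_J$ contains a fixed set $A$ is $e^{-JL|A\setminus S|}$. Hence $I(S';U_J|S)\ge JL\,\E|S'\setminus S|$, and
\begin{equation}\label{IK}
   I(S;U_J)=I(S';S)+I(S';U_J\,|\,S)\ge K_\mu(JL).
\end{equation}

Within each round, reveal the fates of the living elements one at a time, in increasing order. At a step concerning the element $i$, let $m$ be the conditional probability that $i\in S$ given all earlier fates. The conditional probability of survival is $\lambda=m+(1-m)q$. Call $\log(1/\lambda)\in[0,L]$ the charge of this step.

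The same process of fates can be generated from $(\xi_i)$: an element $i$ survives a step if $\xi_i$ exceeds the sum of its charges, including the current one. By the lack of memory property, this rule gives the correct conditional probabilities. Setting $S=\bigcap_jU_j$ defines our coupling, and
\begin{equation}\label{charge}
   \E\sum_{i\in S}\min(\xi_i,JL)\ge\Theta:=\E\sum m\log(1/\lambda),
\end{equation}
where the last sum is over the steps of the first $J$ rounds.

By the chain rule, $I(S;U_1,\dots,U_J)$ is the expected sum over these steps of
\[
   m\log\frac1\lambda+(1-m)\Big(q\log\frac q\lambda+(1-q)\log\frac{1-q}{1-\lambda}\Big)
   \le m\log\frac1\lambda+\psi(m),
\]
where $\psi(m)=-(1-m)\log(1-m)$. If $m\le q$, then $\lambda\le2q$ and $\psi(m)\le m\le\eps\,m\log(1/\lambda)$.

For the steps with $q<m<1$ we use the convex function $f(m)=m-\psi(m)$, which satisfies $0\le f(m)\le m$. The conditional probability that $i\in S$ is a martingale. At such a step concerning $i$, it jumps to zero with probability $(1-m)(1-q)$. Also,
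\[
   f(0)-f(m)+mf'(m)=-m-\log(1-m)\ge-\frac m2\log(1-m).
\]
So the conditional expected increase of $f$ along this martingale is at least $q\,\psi(m)/4$ at this step, and it is nonnegative at all other steps. The total expected increase is at most $\P(i\in S)$. Summing over $i$, we see that the terms $\psi(m)$ with $m>q$ contribute at most $4k/q$.

Together with \eqref{IK}, this gives $K_\mu(JL)\le(1+\eps)\Theta+4k/q$. For $1\le\tau<\infty$, take $J=\lfloor\tau/L\rfloor$ and use \eqref{charge} and $K_\mu(\tau)\le K_\mu(JL)+Lk$. The case $\tau=\infty$ follows by monotone convergence. For $\tau<1$ the claim follows from $K_\mu(\tau)\le\tau k$.
\end{proof}

\subsection{Upper bound}

\begin{prop}\label{p:setup}
For every coupling of $S\sim\mu$ with $(\xi_i)$, every $0<\eps<1$ and every $\tau\in(0,\infty]$,
\[
   \E\sum_{i\in S}\min(\xi_i,\tau)\le\frac{K_\mu(\tau)}{1-\eps}+C(\eps)\,k\min(1,\tau).
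\]
\end{prop}

\begin{proof}
As above, it suffices to consider $1\le\tau<\infty$. Take an optimal pair $(S,S')$, with $S'$ conditionally independent of $(\xi_i)$ given $S$. The left-hand side is at most $\tau\,\E|S\setminus S'|+\E\sum_{i\in S'}\xi_i$. Since $\E e^{(1-\eps)\xi_1}=1/\eps$, inequality \eqref{DV} gives
\[
   (1-\eps)\,\E\sum_{i\in S'}\xi_i\le I(S;S')+k\log(1/\eps),
\]
and the claim follows.
\end{proof}

\begin{proof}[ of Theorem \ref{t:sets}]
Integrate both propositions with respect to $\rho$, noting that $\int\min(1,\tau)\rho(d\tau)=h(1)$. In Proposition \ref{p:setup}, let $S$ maximize $\sum_{i\in S}h(\xi_i)$, with ties broken uniformly at random. This proves \eqref{sets} for the weights $h(\xi_i)$. If $\FF$ is an orbit, this maximizer is uniform, so only the uniform measure is needed. To pass to the weights $X_i^+$, observe that $|X_i^+-h(\xi_i)|\le\eps h(\xi_i)+C$ by assumption 2).
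\end{proof}

\section{Slowly varying quantile functions}\label{s:slow}

We prove Theorem \ref{t:slow}. The first inequality holds because $(X_i^+)$ is admissible.

For the second one, let $0<\eps<1$ and write now $h(x)=g(e^{-x})$. This function is nondecreasing and unbounded, and $\P(X>h(j))\le e^{-j}$. Put $L=e^{1+1/\eps}$. By slow variation there is an integer $j_0>\log(2L)$ with $h(j_0)>0$ and
\begin{equation}\label{sv}
   h(j+1)\le(1+\eps)\,h(j-\log(2L)),\qquad j\ge j_0 .
\end{equation}

Fix $J>j_0$. A \textit{site} is a pair $a=(i,j)$ with $1\le i\le N$ and $j_0\le j\le J$. We call $j$ its level and put $p_a=e^{-j}$ and $p^A=\prod_{a\in A}p_a$.

Let $Y$ be admissible and let $S$ maximize $\sum_{i\in S}Y_i$. For each $i\in S$ with $Y_i>h(j_0)$, take the site $(i,j)$ with the largest $j\le J$ such that $Y_i>h(j)$. These sites form a random set $P$. By admissibility, $\P(A\subset P)\le p^A$ for every set of sites $A$. Furthermore,
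\begin{equation}\label{round}
   \sum_{i\in S}\min(Y_i,h(J+1))\le k\,h(j_0)+\sum_{(i,j)\in P}h(j+1).
\end{equation}

Let $W_0$ contain each site $a$ with probability $p_a$, independently of the other sites and of $P$. Put $O=P\cup W_0$. The density of the law of $O$ with respect to that of $W_0$ is $o\mapsto\E[\one\{P'\subset o\}/p^{P'}]$, where $P'$ is an independent copy of $P$. By Jensen's inequality applied to $W_0$, the relative entropy of these two laws is at most
\[
   \E\log\E\big(1/p^{P\cap P'}\,\big|\,P\big)
   \le\E\log\sum_{A\subset P}\frac{\P(A\subset P')}{p^A}\le\E|P|\,\log2 .
\]
The same bound holds when all sets are restricted to the set $\Sigma_l$ of sites of level at least $l$.

List the sites in order of decreasing level. Let $\lambda_a$ be the conditional probability that $a\in O$, given the status of the earlier sites. We can realize $O$ as $\{a:V_a\le\lambda_a\}$ with independent uniform variables $V_a$, and then draw $(Y,S,P)$ from their conditional law given $O$. Put $W=\{a:V_a\le Lp_a\}$.

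The relative entropy of the Bernoulli laws with parameters $\lambda$ and $p$ is at least $\lambda\log(\lambda/p)-\lambda$, and hence at least $(\lambda-Lp)^+/\eps$. By the chain rule, for every $l$,
\[
   \E|(P\setminus W)\cap\Sigma_l|\le\sum_{a\in\Sigma_l}\E(\lambda_a-Lp_a)^+\le\eps\,\E|P\cap\Sigma_l| .
\]
Since $h(j+1)$ is positive and nondecreasing in $j$, summation by parts gives
\begin{equation}\label{keep}
   \E\sum_{(i,j)\in P\cap W}h(j+1)\ge(1-\eps)\,\E\sum_{(i,j)\in P}h(j+1).
\end{equation}

Let $X_i'$ be the largest value of $h(j+1)$ with $(i,j)\in W$, or zero if there is no such site. These variables are independent. The probability that $W$ contains a site $(i,j')$ with $j'\ge j$ is at most $2Le^{-j}=\P(\xi_i\ge j-\log(2L))$. By \eqref{sv}, $X_i'$ is therefore stochastically dominated by $(1+\eps)X_i^+$. The left-hand side of \eqref{keep} is at most $\E\sum_{i\in S}X_i'$. Using \eqref{round} and letting $J\to\infty$, we obtain
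\[
   \Phi(\FF)\le k\,h(j_0)+\frac{1+\eps}{1-\eps}\ \E\max_{S\in\FF}\sum_{i\in S}X_i^+ .
\]
This proves Theorem \ref{t:slow}.

\medskip
Slow variation cannot be replaced by regular variation. Let $g(p)=p^{-\beta}$ with $0<\beta<1$, and let $\FF$ consist of $N$ singletons. Then $\E\MM(\FF)\sim\Gamma(1-\beta)N^\beta$. Give one uniformly chosen coordinate the value $g(V/N)$, with $V$ uniform on $[0,1]$, and set the others to zero. This vector is admissible, so $\Phi(\FF)\ge N^\beta/(1-\beta)$, and $1/(1-\beta)>\Gamma(1-\beta)$.

\section{Examples}\label{s:ex}

We now apply Theorem \ref{t:sets}. One can take $h(x)=\sqrt{2x}$ for the standard normal law, $h(x)=x$ for the standard exponential, Gumbel and Laplace laws, and $h(x)=x/\log(e^2+x)$ for the Poisson laws. If $K_\mu$ is approximated within $O(k)$ by a function with values in $[0,\tau k]$, then the resulting error in $\Lambda_h(\mu)$ is also $O(k)$.

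\medskip
\textit{Families with one level.} Suppose that $|\FF|\le C^kp^{-k}$, and that a uniform $S\in\FF$ satisfies $\P(A\subset S)\le C^kp^{|A|}$ for all $A$, where $0<p<1$. For every $\mu$ we have $K_\mu(\tau)\le\min(\tau k,\log|\FF|)$. For the uniform measure, \eqref{gibbs} gives $K_\mu(\tau)\ge\tau k-k\log(C(1+pe^\tau))$. Hence
\[
   \Lambda_h(\FF)=k\,h(\log(1/p))+O(k).
\]
This applies to assignments with $p=1/n$, and to axial $d$-index assignments ($d$ fixed) with $p=n^{1-d}$. It also applies with $p=1/n$ to Latin squares, regarded as sets of $n^2$ triples. Indeed, at most $n^{n^2-|A|}$ of them contain $A$, and there are at least $(n/e^2)^{n^2}$ in all \cite[Chapter 17]{LW}.

\medskip
\textit{Copies of a given structure.} Let $\FF$ be the orbit of a $k$-element set $S_0$ under a permutation group. An example is the family of all copies in the complete graph $K_n$ of a given graph, which may depend on $n$. Let $N(A)$ be the size of the orbit of $A$. Denote by $\sigma_1\le\dots\le\sigma_k$ the successive increments of the greatest convex minorant of the function
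\[
   j\mapsto\min\{\log N(A):\ A\subset S_0,\ |A|=j\},\qquad j=0,\dots,k.
\]
For $A\subset S_0$ and a uniform $S\in\FF$ we have $1\le N(A)\,\P(A\subset S)\le2^k$. Since \eqref{gibbs} is an equality for the uniform measure,
\[
   K_\mu(\tau)=\min_{A\subset S_0}\{\log N(A)+\tau(k-|A|)\}+O(k)=\sum_{j=1}^k\min(\sigma_j,\tau)+O(k).
\]
Thus, under the assumptions of Theorem \ref{t:sets},
\[
   \E\MM(\FF)\sim\sum_{j=1}^kh(\sigma_j)\qquad\text{whenever}\quad \frac1k\sum_{j=1}^kh(\sigma_j)\to\infty .
\]

For copies of a fixed graph, $\log N(A)=v(A)\log n+O(1)$, where $v(A)$ is the number of vertices covered by $A$. For spanning unions of disjoint copies of a fixed connected graph, $\log N(A)=(v(A)-c(A))\log n+O(n)$, where $c(A)$ is the number of components of $A$. The table lists some of the resulting equivalents, with $\ell=\log n$.

\begin{center}
\small
\begin{tabular}{|l|c|c|}
\hline
Family $\FF$ & $\E\MM(\FF)$ & Gaussian weights\\
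\hline
Assignments & $n\,h(\ell)$ & $n\sqrt{2\ell}$\\
Axial $d$-index assignments & $n\,h((d-1)\ell)$ & $n\sqrt{2(d-1)\ell}$\\
Latin squares & $n^2h(\ell)$ & $n^2\sqrt{2\ell}$\\
$K_4$ with a pendant edge & $6h(2\ell/3)+h(\ell)$ & $(2\sqrt6+1)\sqrt{2\ell}$\\
$n/4$ disjoint triangles, & & \\
\quad each with a pendant edge & $\frac n4\big(3h(2\ell/3)+h(\ell)\big)$ & $\frac n4(\sqrt6+1)\sqrt{2\ell}$\\
\hline
\end{tabular}
\end{center}

In the last two examples the Gaussian constant is strictly smaller than the one given by the union bound $\sqrt{2k\log|\FF|}$.

\begin{thebibliography}{99}
\small

\bibitem{BS} A. Barvinok, A. Samorodnitsky. Random weighting, asymptotic counting, and inverse isoperimetry. Israel J. Math. 158 (2007), 159--191.

\bibitem{BL} W. Bednorz, R. Lata\l a. On the boundedness of Bernoulli processes. Ann. of Math. 180 (2014), 1167--1203.

\bibitem{BK} E. Bolthausen, N. Kistler. On a nonhierarchical version of the generalized random energy model. Ann. Appl. Probab. 16 (2006), 1--14.

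\bibitem{BoK} A. Bovier, I. Kurkova. Derrida's generalized random energy models 2: models with continuous hierarchies. Ann. Inst. H. Poincar\'e Probab. Statist. 40 (2004), 481--495.

\bibitem{Ch} S. Chatterjee. Superconcentration and Related Topics. Springer, 2014.

\bibitem{CLTX} Y. Cheng, Y. Liu, T. Tkocz, A. Xu. Typical values of extremal-weight combinatorial structures with independent symmetric weights. arXiv:2211.12348.

\bibitem{FKNP} K. Frankston, J. Kahn, B. Narayanan, J. Park. Thresholds versus fractional expectation-thresholds. Ann. of Math. 194 (2021), 475--495.

\bibitem{LT} M.A. Lifshits, A.A. Tadevosian. On the maximum of random assignment process. arXiv:2201.11390.

\bibitem{LW} J.H. van Lint, R.M. Wilson. A Course in Combinatorics, 2nd ed. Cambridge University Press, 2001.

\bibitem{Liu} J. Liu. Simple and sharp generalization bounds via lifting. Preprint, 2025.

\bibitem{MS} G. Mordant, J. Segers. Maxima and near-maxima of a Gaussian random assignment field. arXiv:2004.14722.

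\bibitem{MNSZ} E. Mossel, J. Niles-Weed, N. Sun, I. Zadik. A second moment proof of the spread lemma. Preprint, 2022.

\bibitem{NZ} J. Niles-Weed, I. Zadik. The all-or-nothing phenomenon in sparse tensor PCA. Advances in Neural Information Processing Systems 33, 2020.

\bibitem{PP} J. Park, H.T. Pham. On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. Ann. of Math. 199 (2024), 1293--1321.

\bibitem{Pham} H.T. Pham. A sharp version of Talagrand's selector process conjecture and an application to rounding fractional covers. Preprint, 2024.

\bibitem{T2} M. Talagrand. Transportation cost for Gaussian and other product measures. Geom. Funct. Anal. 6 (1996), 587--600.

\bibitem{Tbook} M. Talagrand. Upper and Lower Bounds for Stochastic Processes, 2nd ed. Springer, 2021.

\bibitem{Tao} T. Tao. The sunflower lemma via Shannon entropy. Blog post, 2020.

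\end{thebibliography}

\end{document}
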